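\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{array,url}
\usepackage[hidelinks]{hyperref}
\usepackage[shortlabels]{enumitem}
\usepackage[font=small,labelfont={sf,bf},margin=1cm]{caption}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\Lind}{L^{\mathrm{ind}}}
\newcommand{\Lvot}{L^{\mathrm{vot}}}
\newcommand{\Ldep}{L^{\mathrm{dep}}}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Piv}{Piv}

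\begin{document}
\title{Jury theorems for an arbitrary doctrine:\\ spectral sensitivity and the adversary bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An odd committee votes on several premisses, each vote being correct with a known probability $\theta>\frac12$, and the conclusion is an arbitrary Boolean function $f$ of the premisses. We study the least weighted sum of the worst-case probabilities of a false positive and a false negative that a randomised decision rule can achieve. For fixed $f$ and $\theta$ and a large committee, we compare it with the error of a single majority vote, normalised for the weights. If all votes are independent, the ratio is the \emph{spectral sensitivity} of $f$, up to a factor of at most $1/(2\sqrt{\theta(1-\theta)})$, and a linear programme gives an asymptotically optimal rule. If only the voters are independent, the ratio is, up to the same factor, the largest spectral sensitivity obtainable by merging premisses. If only the votes on each separate premiss are independent, it is the positive \emph{adversary bound} of quantum query complexity, up to a further logarithmic factor.
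\end{abstract}

{\small\textbf{Keywords}: Discursive dilemma, judgment aggregation, truth tracking, minimax risk, Boolean functions.}

\section{Introduction}\label{sec:Intro}
\subsection{Statement of the problem}
Three judges have to decide whether a defendant is liable, and the law says that this is so exactly when there was a contract and it was breached. One majority may believe in the contract and another in the breach, while a single judge finds the defendant liable. This is the \emph{doctrinal paradox}, or \emph{discursive dilemma}. It obliges the court to choose a procedure, and when the premisses are matters of fact the natural choice is the procedure that errs least.

Alabert, Farr\'e and Montes \cite{AFM} found that procedure for the conjunction of two premisses, with independent votes and a common competence $\theta$. Their criterion needs no prior on the states of nature. It adds the largest possible probability of a false positive, with weight $w$, and that of a false negative, with weight $1-w$. Among the directions they propose for further work are more premisses and dependence between premisses.

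Actual doctrines contain alternative grounds, exceptions, and exceptions to the exceptions. Moreover, a judge who misreads the evidence on one point may well misread it on another. We therefore let the conclusion be any Boolean function $f$ of $k$ premisses, and ask how reliable a committee of $n$ members can be, which feature of $f$ decides the matter, and how the answer changes when independence is given up.

\bigskip
Let $\eps$ be the probability that a majority vote on one premiss is wrong, and take $\mu=2\sqrt{w(1-w)}\,\eps$ as the unit of loss. Our main results are summarised in Table \ref{tab:main}. The constant $\lambda(f)$ is the largest eigenvalue of the graph that joins two states of nature when they differ in one premiss and have opposite conclusions. The constant $\lambda^*(f)$ is the largest value of $\lambda$ that can be reached by merging premisses. The constant $\Adv(f)$ is the adversary bound, which was devised to prove lower bounds for quantum algorithms.

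\begin{table}[h]\centering
{\extrarowheight 3pt
\begin{tabular}{l|c|c|c}
Known to be independent & Constant $C$ & Limit points of $L/(C\mu)$ lie in & Theorem\\\hline
all votes & $\lambda(f)$ & $[1,\gamma_\infty]$ & \ref{thm:ind}\\
the voters & $\lambda^*(f)$ & $[1,\gamma_\infty]$ & \ref{thm:vot}\\
the votes on each premiss & $\Adv(f)$ & $[1,\,4\gamma_\infty\log(2\Adv(f)/\omega)]$ & \ref{thm:dep}
\end{tabular}}
\caption{The least loss $L$, for fixed $f,\theta,w$ and odd $n\to\infty$. Here $\omega=\min(w,1-w)$ and $\gamma_\infty=1/(2\sqrt{\theta(1-\theta)})$, which is about $1.02$, $1.09$, $1.25$ for $\theta=0.6$, $0.7$, $0.8$.}\label{tab:main}
\end{table}

The lower bounds hold for every rule, and the upper bounds come from explicit rules that may draw lots. The first and third lines follow from inequalities for finite $n$ in which the number of premisses does not appear. Both ends of $[1,\gamma_\infty]$ are attained, already in the classical dilemma. With independent votes we also locate the least loss inside that interval, through a linear programme (Theorem \ref{thm:local}). The resulting asymptotically optimal rule takes the majority on each premiss, and then reviews each \emph{decisive} finding against its own standard of proof.

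One consequence is a square-root law. Suppose the doctrine is built with ``and'', ``or'' and ``not'', and mentions each of its $k$ premisses once. Then, for large $n$, the least loss is $\sqrt k\,\mu$ up to the factor $\gamma_\infty$, whatever the shape of the formula and whatever the dependence between premisses (Theorem \ref{thm:formula}). For a conjunction with independent votes and $w=\frac12$, the usual premiss-based rule loses about $\frac{k+1}2\mu$.

\subsection{Related literature}

\textbf{The dilemma and truth-tracking.}
The paradox comes from Kornhauser and Sager \cite{KS}, and its logical form from List and Pettit \cite{LP}. List \cite{List}, Bovens and Rabinowicz \cite{BR} and Hartmann et al.~\cite{HPS} compare the reliability of particular procedures for conjunctions or disjunctions. Bozbay et al.~\cite{BDP} and de Clippel and Eliaz \cite{CE} consider strategic voters with a prior. Liu and Xia \cite{LX} allow any doctrine, but study how often the paradox occurs. Our criterion was introduced by Alabert and Farr\'e \cite{AF}, and the closest work is \cite{AFM}, whose solution for two premisses is exact for every odd $n\ge3$. Two of our rules are variants of known types, namely quota rules (Dietrich and List \cite{DL}) and distance-based rules (Pigozzi \cite{Pig}).

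\textbf{Composite hypotheses and unknown correlation.}
Goldenshluger, Juditsky and Nemirovski \cite[Section 3]{GJN} combine pairwise tests by shifting their thresholds according to a Perron vector, and we borrow this idea for the upper bound in Theorem \ref{thm:ind}. Their risk bounds use Hellinger affinities, which in our setting exceed $\eps$ by a factor of order $\sqrt n$. Decisions with known marginals and unknown correlation are studied by de Oliveira, Ishii and Lin \cite{OIL}, who characterise the value of a general problem with a prior as a concavification. Optimal transport duality, which they also use, is the first step of our lower bound in Theorem \ref{thm:dep}.

\textbf{Complexity of Boolean functions.}
The number $\lambda(f)$ occurs in Koutsoupias' bound on formula size \cite{Kou} and in Huang's proof of the sensitivity conjecture \cite{Huang}. It was named and studied by Aaronson et al.~\cite{ABKRT}. The weighted adversary bound is due to Ambainis \cite{Amb}; \v Spalek and Szegedy \cite{SS} proved the equivalence of its several forms. Barnum and Saks \cite{BS} applied the adversary method to read-once formulae, and Laplante, Lee and Szegedy \cite{LLS} related it to formula size. The weights in Theorem \ref{thm:formula} follow the pattern familiar from that literature. Work on noisy queries \cite{RS,FRPU,GLX} asks for the number of independent noisy readings needed to evaluate $f$, and gives general lower bounds in terms of sensitivity or influence. To our knowledge, neither $\lambda(f)$ nor $\Adv(f)$ had been shown to govern a minimax probability of error.

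\subsection{Organisation of the paper}
Section \ref{sec:Rules} defines the three constants and the rules. Section \ref{sec:Model} sets up the model and the loss, and treats a single premiss. The theorems are stated and proved in Section \ref{sec:Main}. Section \ref{sec:Comp} contains computations and examples, and Section \ref{sec:Conc} discusses what remains open. Some estimates on the binomial law are postponed to an appendix.

\section{Doctrines and decision rules}\label{sec:Rules}
A \emph{state of nature} is a vector $x\in\{0,1\}^k$ listing the truth values of the premisses $P_1,\dots,P_k$. A \emph{doctrine} is a non-constant function $f\colon\{0,1\}^k\to\{0,1\}$. We write $x^i$ for $x$ with coordinate $i$ reversed. Premiss $i$ is \emph{pivotal} at $x$ if $f(x^i)\ne f(x)$, and $\Piv(x)$ is the set of such premisses. For $b=0,1$, let $s_b$ be the maximum of $|\Piv(x)|$ over $f^{-1}(b)$. The \emph{sensitivity} of $f$ is $s=\max(s_0,s_1)$.

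The \emph{sensitivity graph} has the states as vertices, and an edge $\{x,x^i\}$ whenever $i\in\Piv(x)$. It is bipartite, with sides $f^{-1}(0)$ and $f^{-1}(1)$.

To \emph{merge} premisses, partition them into blocks, and call the least index of each block its \emph{representative}. For every other index $j$, with representative $i$, impose either $x_j=x_i$ or $x_j=1-x_i$. On the states that satisfy these constraints, $f$ becomes a function of the representatives alone. We call this function, which may be constant, a \emph{merge} of $f$.

\begin{definition}\label{def:constants}
Let $f$ be a doctrine.
\begin{enumerate}
\item The \emph{spectral sensitivity} $\lambda(f)$ is the largest eigenvalue of the adjacency matrix of the sensitivity graph.
\item $\lambda^*(f)$ is the maximum of $\lambda(g)$ over the merges $g$ of $f$, with $\lambda(g)=0$ for constant $g$.
\item The (positive) \emph{adversary bound} $\Adv(f)$ is the minimum of $\max_x\sum_i u(x,i)$ over all weights $u(x,i)\ge0$ such that
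\begin{equation}\label{eq:adv}
\sum_{i:\,x_i\ne y_i}\sqrt{u(x,i)\,u(y,i)}\ \ge\ 1\qquad\text{whenever } f(x)\neq f(y)\ .
\end{equation}
\end{enumerate}
\end{definition}

Item 3 is the minimax form of the bound in \cite{SS}, called $\mathsf{sumPI}$ in \cite{LLS}. No quantum notion will be needed.

\begin{proposition}\label{pr:chain}
$1\le\sqrt s\le\lambda(f)\le\lambda^*(f)\le\Adv(f)$.
\end{proposition}
\begin{proof}
The sensitivity graph contains a star with $s\ge1$ edges, and $f$ is a merge of itself. Adding up the weights $u$ over each block gives, by the Cauchy--Schwarz inequality, feasible weights for a merge $g$. Hence $\Adv(g)\le\Adv(f)$. Finally, $\lambda(g)\le\Adv(g)$ by \cite[Lemma 9]{ABKRT}.
\end{proof}

A \emph{profile} is an array $V=(V_1,\dots,V_k)$, whose \emph{column} $V_i\in\{0,1\}^n$ contains the votes on $P_i$, and whose rows are the \emph{ballots} of the members. A \emph{decision rule} $r$ assigns to each profile the probability $r(V)\in[0,1]$ of accepting the conclusion. No symmetry or monotonicity is required. A \emph{test} of a premiss is a rule that guesses its truth value from its own column. A \emph{quota test} accepts the premiss when the votes in its favour reach a given number.

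We denote by $z\in\{0,1\}^k$ the vector of majorities on the premisses. The \emph{premiss-based rule} $r_{pb}$ announces $f(z)$. We shall improve on it as follows.

\begin{definition}\label{def:review}
A \emph{scheme} assigns to each edge $\{x,x^i\}$ of the sensitivity graph a test of $P_i$, which we regard as choosing one end of the edge. The \emph{review rule} of the scheme runs the test of $\{z,z^i\}$ for every $i\in\Piv(z)$, with independent lotteries for different premisses. We say that $i$ \emph{objects} if its test chooses $z^i$. The rule announces $f(z)$ if no premiss objects, and $1-f(z)$ otherwise.
\end{definition}

If all tests are simple majorities, nobody objects and we recover $r_{pb}$.

\section{Probabilistic model and optimisation criterion}\label{sec:Model}
\subsection{Probabilistic model}
We consider the following hypotheses on the law of the profile at a state $x$.
\begin{description}
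\item[(H1)] \emph{Odd size}: $n=2m+1$, with $m\ge1$.
\item[(H2)] \emph{Condorcet's hypothesis on each premiss}: the $n$ votes on $P_i$ are independent, and each equals $x_i$ with a known probability $\theta\in(\frac12,1)$.
\item[(H3)] \emph{Independent voters}: the $n$ ballots are independent.
\item[(H4)] \emph{Independent premisses}: the $k$ votes of each ballot are independent.
\end{description}
Hypotheses (H1) and (H2) are always in force. They fix the law of the column $V_i$, denoted $\QQ_{x_i}$; we use the same symbol for the expectation. There are three models. In \emph{ind} we add (H3) and (H4), and obtain the model of \cite{AFM}. In \emph{vot} we add only (H3). In \emph{dep} we add nothing. In the last two models the joint law is unknown, and may vary freely with the state within the stated hypotheses.

Let $X$ be binomial with parameters $n$ and $1-\theta$, like the number of wrong votes in a column. For $j\in\mathbb Z$, put $\eps_j=\PP\{X\ge m+1+j\}$. The quota $m+1+j$ accepts a false premiss with probability $\eps_j$, and rejects a true one with probability $\eps_{-j}$. We write
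\begin{gather*}
\eps=\eps_0<\tfrac12\ ,\qquad \eta=\frac{\theta}{1-\theta}\ ,\qquad \kappa=\frac{\eps_{-1}}{\eps}\ ,\qquad \gamma=\frac{1+\kappa}{2\sqrt\kappa}\ ,\qquad \rho=\big(4\theta(1-\theta)\big)^{n/2}\ ,\\
N=n(2\theta-1)^2\ ,\qquad \delta(K)=\frac{(3+\log K)^2}{N}\quad(K\ge1)\ .
\end{gather*}
Logarithms are natural. The number $N$ is the effective size of the committee, $\delta$ will be our error term, and $\gamma$ accounts for the fact that votes come in whole numbers. The next proposition is proved in the appendix.

\begin{proposition}\label{pr:binom}
Under (H1) and (H2):
\begin{enumerate}[a)]
\item $\kappa\ge\eta$, and $\eps_j\le\eps\kappa^{-j}$ for all $j\in\mathbb Z$.
\item $\rho/\big((n+1)\sqrt\eta\big)\le\eps\le\rho\le e^{-N/2}$.
\item For fixed $\theta$ and $j$, $\eps_j/\eps\to\eta^{-j}$ as $n\to\infty$. Hence $\gamma\to\gamma_\infty=1/(2\sqrt{\theta(1-\theta)})$. If $n\to\infty$ and $\theta\to\frac12$, then $\gamma\to1$.
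\item If $\delta(K)<1$, then $K\sqrt\eps\le\delta(K)/7$.
\end{enumerate}
\end{proposition}

The two propositions that follow say that, on a single premiss, one error can be traded for the other while their product stays of order $\eps^2$, and that this cannot be much improved. Let $M_i$ be the number of votes for $P_i$ minus the number against it. The \emph{strength} of $P_i$ is
\[
S_i=\kappa^{(M_i+\xi_i)/2}\ ,
\]
where $\xi_1,\dots,\xi_k$ are lotteries, independent of each other and of the votes, with $\PP\{\xi_i\ge t\}=G(t)$ given by
\begin{equation}\label{eq:xi}
1+(\kappa-1)G(t)=\frac{1+\kappa}{1+\kappa^t}\ ,\qquad -1\le t\le 1\ .
\end{equation}
The function $G$ decreases continuously from $1$ to $0$, and $G(t)+G(-t)=1$, so $\xi_i$ is symmetric. The \emph{evidence against a state $x$} on premiss $i$ is $Z_i(x)=S_i$ if $x_i=0$, and $Z_i(x)=1/S_i$ if $x_i=1$. Thus
\begin{equation}\label{eq:recip}
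Z_i(x)\,Z_i(y)=1\qquad\text{if }x_i\ne y_i\ .
\end{equation}

\begin{proposition}\label{pr:strength}
If $V_i$ has law $\QQ_{x_i}$, then $\PP\{Z_i(x)\ge\tau\}\le\gamma\eps/\tau$ for all $\tau>0$.
\end{proposition}
\begin{proof}
By symmetry we may take $x_i=0$, so that $\PP\{M_i\ge2j+1\}=\eps_j$. Write $\tau=\kappa^{(2j-1+t)/2}$, with $j\in\mathbb Z$ and $|t|\le1$. By Proposition \ref{pr:binom}\,a) and (\ref{eq:xi}),
\[
\PP\{S_i\ge\tau\}=(1-G(t))\,\eps_j+G(t)\,\eps_{j-1}\le\eps\kappa^{-j}\frac{1+\kappa}{1+\kappa^t}\le\eps\kappa^{-j}\frac{1+\kappa}{2\kappa^{t/2}}=\frac{\gamma\eps}{\tau}\ .\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:product}
Let a test accept a false premiss with probability $\alpha$ and reject a true one with probability $\beta$. Then $\alpha+\beta\ge2\eps$. If moreover $\alpha,\beta\le K\eps$ with $K\ge1$, then
\[
\sqrt{\alpha\beta}\ge\big(1-\delta(K)\big)\,\eps\ .
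\]
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

\subsection{Optimisation criterion}
Fix one of the three models. Let $\FP(r)$ be the supremum of $\EE[r(V)]$ over the states with $f(x)=0$ and the laws that the model allows at those states. Define $\FN(r)$ in the same way, with $\EE[1-r(V)]$ and $f(x)=1$. Following \cite{AF,AFM}, for a weight $0<w<1$ the loss is
\[
L_w(r)=w\,\FP(r)+(1-w)\,\FN(r)\ .
\]
Its infimum over all rules is denoted $\Lind$, $\Lvot$ or $\Ldep$, according to the model. Clearly $\Lind\le\Lvot\le\Ldep$. Put
\[
\omega=\min(w,1-w)\ ,\qquad c=\sqrt{\frac{1-w}{w}}\ ,\qquad \mu=2\sqrt{w(1-w)}\;\eps\ .
\]
We shall use repeatedly that, for $a,b\ge0$,
\begin{equation}\label{eq:amgm}
wc\,\eps+\frac{1-w}{c}\,\eps=\mu\qquad\text{and}\qquad wa+(1-w)b\ge\frac{\mu}{\eps}\sqrt{ab}\ .
\end{equation}

Schemes are evaluated in a similar way. Let $p(x,i)$ be the probability, under $\QQ_{x_i}$, that the test of the edge $\{x,x^i\}$ chooses $x^i$. The \emph{loads} of the scheme are
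\[
\Lambda_b=\max_{f(x)=b}\ \sum_{i\in\Piv(x)}p(x,i)\ ,\qquad b=0,1\ .
\]
Let $\Lambda$ be the minimum of $w\Lambda_0+(1-w)\Lambda_1$ over all schemes. This is a linear programme, and a scheme that solves it is called \emph{optimal}. Proposition \ref{pr:product} and the scheme of simple majorities give
\begin{equation}\label{eq:Lambda}
2\omega\eps\le\Lambda\le s\eps\ .
\end{equation}

We end with a known stability property (compare Gopalan et al.~\cite{GNSTW}). Let $H$ be a Boolean function of the subsets of $\{1,\dots,k\}$, with sensitivity at most $d$. Let $W'$ be obtained from a fixed set $W$ by adding each missing element independently with probability $t$. Then
\begin{equation}\label{eq:russo}
\PP\{H(W')\ne H(W)\}\le d\,t\ .
\end{equation}
Indeed, the left side vanishes at $t=0$. Differentiating one coordinate at a time (Russo's formula), its derivative is at most the expected number of pivotal elements at $W'$.

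In model \emph{ind} the majorities are wrong independently with probability $\eps$, so (\ref{eq:russo}) gives $L_w(r_{pb})\le s\eps$. For fixed $f$, two wrong majorities have probability $O(\eps^2)$, and therefore $L_w(r_{pb})=(ws_0+(1-w)s_1)\eps+O(\eps^2)$.

\section{Main results}\label{sec:Main}
\subsection{Independent votes}
Our first theorem reduces the optimisation over all rules to the choice of one test for each edge.

\begin{theorem}\label{thm:local}
Assume (H1)--(H4). Let $f$ be any doctrine and $r$ the review rule of an optimal scheme. Then
\[
\Big(1-\sqrt{\frac{s\eps}{w(1-w)}}\,\Big)\Lambda\ \le\ \Lind\ \le\ L_w(r)\ \le\ \Lambda+6(s\eps)^2\ .
\]
In particular, for fixed $w$, both $\Lind/\Lambda$ and $L_w(r)/\Lind$ tend to $1$ along any sequence of $(f,n,\theta)$ with $s^2\eps\to0$.
\end{theorem}

For a fixed doctrine, this covers both large committees and small committees with $\theta\to1$. The proof rests on two lemmas. The first extracts a scheme from an arbitrary rule, and the second goes in the opposite direction.

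\begin{lemma}\label{lem:extract}
In model ind, let a rule $r$ have $\FP(r)=a$ and $\FN(r)=b$, with $D:=1-\sqrt a-\sqrt b>0$. Then some scheme has $\Lambda_0\le a/D$ and $\Lambda_1\le b/D$.
\end{lemma}
\begin{proof}
Let $g$ be a $[0,1]$-valued function of independent columns, with $\EE g\le a$, and let $g_i=\EE[g\mid V_i]$. We claim that
\begin{equation}\label{eq:proj}
\sum_{i=1}^k\EE\,(g_i-\sqrt a\,)_+\le a\ .
\end{equation}
Let $T$ be the number of indices with $g_i>\sqrt a$. The left side of (\ref{eq:proj}) equals $\EE[gT]-\sqrt a\,\EE T$. Since $T$ is a sum of independent indicators, $\EE\,(T-1)_+^2\le\EE\,T(T-1)\le(\EE T)^2$. Also $\EE g^2\le a$. By the Cauchy--Schwarz inequality,
\[
\EE[gT]\le\EE g+\EE\big[g\,(T-1)_+\big]\le a+\sqrt a\,\EE T\ ,
\]
and the claim follows.

Take now an edge $\{x,y\}$, with $y=x^i$, $f(x)=0$ and $f(y)=1$. The columns other than $V_i$ have the same law at $x$ and at $y$, and are independent of $V_i$. Hence $h(V_i)=\EE[r\mid V_i]$ is the same function at both states. Let the test of the edge choose $y$ with probability
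\[
\varphi=\min\big\{1,\ (h-\sqrt a\,)_+/D\big\}\ .
\]
Then $\varphi\le(h-\sqrt a\,)_+/D$ and $1-\varphi\le(1-h-\sqrt b\,)_+/D$. At a state with $f(x)=0$, sum the first inequality over the edges at $x$ and apply (\ref{eq:proj}) to $g=r$. This gives $\Lambda_0\le a/D$. The second inequality, with $g=1-r$ and $b$ in place of $a$, gives $\Lambda_1\le b/D$.
\end{proof}

\begin{lemma}\label{lem:review}
In model ind, the review rule of any scheme errs at the state $x$ with probability at most $\Lambda_{f(x)}/(1-\eps)+4(s\eps)^2$.
\end{lemma}
\begin{proof}
Let $W=\{i: z_i\neq x_i\}$ be the set of wrong majorities. An error falls into at least one of three cases.

\begin{description}
\item[Case a:] Either $f(z)=f(x)$ and some $i\notin W$ objects, or $f(z)\ne f(x)$ and some $i\in W\cap\Piv(z)$ does not object.

Let $y$ be $z$ with coordinate $i$ set to $x_i$. In both situations $f(y)=f(x)$, $i\in\Piv(y)$, and the test of $\{y,y^i\}$ chooses $y^i$. For a given $i$, the vector $y$ is independent of $V_i$, and it takes a value $y'$ with $y'_i=x_i$ with probability $\PP\{z=y'\}/(1-\eps)$. So this case has probability at most
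\[
\sum_{y':\,f(y')=f(x)}\frac{\PP\{z=y'\}}{1-\eps}\sum_{i\in\Piv(y')}p(y',i)\le\frac{\Lambda_{f(x)}}{1-\eps}\ .
\]

\item[Case b:] $f(z)=f(x)$ and $W\cap\Piv(z)\neq\emptyset$.

Then $z=y^i$ for some $y$ with $f(y)\ne f(x)$ and some $i\in\Piv(y)$ with $y_i=x_i$. For such a pair, $\PP\{z=y^i\}=\PP\{z=y\}\,\eps/(1-\eps)\le2\eps\,\PP\{z=y\}$. Summing and using (\ref{eq:russo}), this case has probability at most $2s\eps\,\PP\{f(z)\ne f(x)\}\le2(s\eps)^2$.

\item[Case c:] $f(z)\ne f(x)$ and $W\cap\Piv(z)=\emptyset$.

For a set $B$, let $F(B)=1$ if reversing the coordinates of $x$ in $B$ changes the conclusion, and $F(B)=0$ otherwise. Let $H_i(B)$ be the indicator that $F(B\setminus\{i\})=0$ and $F(B\cup\{i\})=1$. The function $H_i$ does not depend on whether $i\in B$, its sensitivity is at most $2s$, and $\sum_iH_i\le s$.

Take independent uniform variables $U_i$ on $[0,1]$, put $W_t=\{i:U_i\le t\}$, and realise $W$ as $W_\eps$. In the present case $F(W_t)$ passes from $0$ to $1$ at some time $U_i\le\eps$. For that $i$ we have $H_i(W_{U_i})=1$, whereas $H_i(W_\eps)=0$ because $i\notin\Piv(z)$. Conditioning on $U_i$, the probability is at most
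\[
\sum_i\int_0^\eps\PP\{H_i(W_t)=1,\ H_i(W_\eps)=0\}\,dt\ .
\]
Given $W_t$, each missing element joins $W_\eps$ independently with probability $(\eps-t)/(1-t)\le\eps$. By (\ref{eq:russo}), the integrand is at most $2s\eps\,\PP\{H_i(W_t)=1\}$. The total is at most $2(s\eps)^2$.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
By Lemma \ref{lem:review}, $L_w(r)\le\Lambda+2\eps\Lambda+4(s\eps)^2$, and $\eps\Lambda\le(s\eps)^2$ by (\ref{eq:Lambda}).

For the lower bound we may assume $s\eps<w(1-w)$. Since $L_w(r_{pb})\le s\eps$, it is enough to consider rules whose errors $a,b$ satisfy $wa+(1-w)b\le s\eps$. By the Cauchy--Schwarz inequality,
\[
(\sqrt a+\sqrt b\,)^2\le\big(wa+(1-w)b\big)\Big(\frac1w+\frac1{1-w}\Big)\le\frac{s\eps}{w(1-w)}\ .
\]
Lemma \ref{lem:extract} gives $wa+(1-w)b\ge D\Lambda$, as required. The last claim follows from $\Lambda\ge2\omega\eps$.
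\end{proof}

It remains to see how $\Lambda$ depends on the doctrine. On each connected component of the sensitivity graph take a positive Perron eigenvector, and then multiply the entries on $f^{-1}(1)$ by $c$. Call the resulting positive vector $v$. In the \emph{spectral scheme}, the test of $\{x,x^i\}$ chooses $x^i$ when
\begin{equation}\label{eq:spectral}
Z_i(x)>v(x)/v(x^i)\ .
\end{equation}
By (\ref{eq:recip}), this prescription is almost surely the same from both ends of the edge. Proposition \ref{pr:strength} gives $p(x,i)\le\gamma\eps\,v(x^i)/v(x)$, and the eigenvalue equation yields
\begin{equation}\label{eq:loads}
\Lambda_0\le\gamma\eps\,\lambda(f)\,c\ ,\qquad \Lambda_1\le\gamma\eps\,\lambda(f)/c\ .
\end{equation}

\begin{theorem}\label{thm:ind}
Assume (H1)--(H4). For any doctrine with $\delta:=\delta(s/\omega)<1$,
\[
1-2\delta\ \le\ \frac{\Lind}{\lambda(f)\,\mu}\ \le\ \gamma+\delta\ ,
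\]
and the review rule of the spectral scheme meets the upper bound. In particular, for fixed $w$, $\Lind/(\lambda(f)\mu)\to1$ along any sequence with $\theta\to\frac12$ and $N/\log^2(2s)\to\infty$.
\end{theorem}
\begin{proof}
Put $K=s/\omega\ge2$. By Proposition \ref{pr:binom}\,d), and since $\lambda(f)\mu\ge2\omega\eps$,
\begin{equation}\label{eq:small}
\sqrt{\frac{s\eps}{w(1-w)}}\le\sqrt{2K\eps}\le K\sqrt\eps\le\delta\ ,\qquad \frac{6(s\eps)^2}{\lambda(f)\mu}\le3K^2\eps\le\frac{\delta}{16}\ .
\end{equation}
From (\ref{eq:loads}) and (\ref{eq:amgm}) we have $\Lambda\le\gamma\lambda(f)\mu$, so the upper bound on $\Lind$ follows from Theorem \ref{thm:local}. For the spectral review rule itself, Lemma \ref{lem:review} bounds the ratio by $\gamma+2\gamma\eps+\delta/16$. This is at most $\gamma+\delta$, because $\gamma\le\sqrt\kappa\le\eps^{-1/2}$ and $\sqrt\eps\le\delta/7$.

For the lower bound take an optimal scheme. By (\ref{eq:Lambda}), all its numbers $p(x,i)$ are at most $\Lambda/\omega\le K\eps$. Proposition \ref{pr:product} gives $\sqrt{p(x,i)\,p(x^i,i)}\ge(1-\delta)\eps$ on every edge. Let $\psi\ge0$ be an eigenvector of the sensitivity graph for $\lambda(f)$. Its restrictions to the two sides have the same Euclidean norm, which we take to be $1$. Summing over the pairs $(x,i)$ with $f(x)=0$ and $i\in\Piv(x)$,
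\begin{align*}
(1-\delta)\,\eps\,\lambda(f)&=(1-\delta)\,\eps\sum\psi(x)\psi(x^i)\le\sum\psi(x)\sqrt{p(x,i)}\cdot\psi(x^i)\sqrt{p(x^i,i)}\\
&\le\Big(\sum\psi(x)^2p(x,i)\Big)^{1/2}\Big(\sum\psi(x^i)^2p(x^i,i)\Big)^{1/2}\le\sqrt{\Lambda_0\Lambda_1}\ .
\end{align*}
By (\ref{eq:amgm}), $\Lambda\ge(1-\delta)\lambda(f)\mu$. Theorem \ref{thm:local} and (\ref{eq:small}) give $\Lind\ge(1-\delta)\Lambda$. The last claim follows from Proposition \ref{pr:binom}\,c).
\end{proof}

\subsection{Independent voters}
We now drop (H4). A voter may be right or wrong on a whole block of premisses at once, which in effect merges the block. The next theorem says that no other dependence within the ballots can do much more harm.

\begin{theorem}\label{thm:vot}
Assume (H1)--(H3), and fix $f$, $\theta$ and $w$. As $n\to\infty$,
\[
1\ \le\ \liminf\frac{\Lvot}{\lambda^*(f)\,\mu}\ \le\ \limsup\frac{\Lvot}{\lambda^*(f)\,\mu}\ \le\ \gamma_\infty\ .
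\]
\end{theorem}
\begin{proof}
Let $g$ be a merge with $\lambda(g)=\lambda^*(f)$. Start from independent votes on the representatives, and fill every other column with a copy of its representative's column, or with the complement, as the merge prescribes. The resulting law satisfies (H2) and (H3). Hence a rule for $f$ in model \emph{vot} induces a rule for $g$ in model \emph{ind} with no greater loss, and Theorem \ref{thm:ind} gives the lower bound.

For the upper bound we let the rule find the merge from the votes. Draw $\Delta=n^U$, with $U$ uniform on $[\frac14,\frac12]$. \emph{Link} two premisses if their columns differ in at most $\Delta$ places, or in at least $n-\Delta$ places. The blocks are the connected components of the links. If $j$ has representative $i$, impose $x_j=x_i$ when their columns differ in fewer than $n/2$ places, and $x_j=1-x_i$ otherwise. Finally, apply the spectral review rule of this merge to the columns of the representatives. (If the merge is constant, announce its value.)

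Fix a state $x$ and a law satisfying (H2) and (H3); all estimates below are uniform in both. Let $X_i$ be the number of voters who are wrong on $P_i$. Let $D_{ij}$ be the number who are wrong on exactly one of $P_i$ and $P_j$, and $d_{ij}=\EE D_{ij}$. The two columns differ in $D_{ij}$ places if $x_i=x_j$, and in $n-D_{ij}$ places otherwise.

The thresholds in (\ref{eq:spectral}) do not depend on $n$. Choose an integer $J\ge0$ such that, for all merges, they are at least $\eta^{-J}$. Call $i$ \emph{doubtful} if $X_i\ge m-J$. This has probability $\eps_{-J-1}=O(\eps)$. If $i$ is not doubtful, its majority is right and $Z_i(x)\le\kappa^{X_i-m}<\eta^{-J}$, so every test of $P_i$ is right as well.

\emph{Step 1: the merge contains the true state.} A voter contributes to $D_{ij}$ with probability at most $2-2\theta$, and $(2-2\theta)^n=\rho\,\eta^{-n/2}$. By (H3) and Proposition \ref{pr:binom}\,b),
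\[
\PP\{D_{ij}\ge n-\sqrt n\}\le n^{\sqrt n}(2-2\theta)^{n-\sqrt n}=o(\eps)\ .
\]
We discard these events. Then $i$ and $j$ are linked exactly when $D_{ij}\le\Delta$. By the triangle inequality, $D_{ij}\le k\Delta<n/2$ within a block, for large $n$. Hence $x$ satisfies all the imposed constraints, and the rule can err only if some representative is doubtful.

\emph{Step 2: choice of scale.} Call a pair \emph{close} if $d_{ij}<\Delta/(4\eta)$, and \emph{far} if $d_{ij}>8\Delta$. The probability that $\Delta$ leaves some pair neither close nor far is $O(1/\log n)$. As $\Delta$ is independent of the votes, such values contribute $O(\eps/\log n)$ to the error. From now on we fix a value of $\Delta$ for which every pair is close or far.

\emph{Step 3: three negligible events.} For one voter, let $E_l$ indicate a mistake on $P_l$, let $I=|E_i-E_j|$, and let $p=\EE I$. Since $\EE\,\eta^{E_l}=2\theta\in(1,2)$,
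\begin{align*}
\EE\big[\eta^{E_l}e^{I}\big]&\le2\theta+2\eta p\le2\theta\,e^{2\eta p}\ ,\\
\EE\big[\eta^{E_l}e^{-I}\big]&\le2\theta-p/2\le2\theta\,e^{-p/4}\ ,\\
\EE\big[\eta^{(E_i+E_j)/2}\big]&=2\theta-(\sqrt\eta-1)^2p/2\le2\theta\,e^{-(\sqrt\eta-1)^2p/4}\ .
\end{align*}
Multiply over the voters and apply Markov's inequality. With $R=\eta^{J-m}(2\theta)^n=\eta^{J+1/2}\rho$, we get for all $l$
\begin{align*}
\PP\{l\text{ doubtful},\ D_{ij}>\Delta\}&\le R\,e^{2\eta d_{ij}-\Delta}\le R\,e^{-\Delta/2}&&\text{if $i,j$ are close,}\\
\PP\{l\text{ doubtful},\ D_{ij}\le\Delta\}&\le R\,e^{\Delta-d_{ij}/4}\le R\,e^{-\Delta}&&\text{if $i,j$ are far,}\\
\PP\{i\text{ and }j\text{ doubtful}\}&\le R\,e^{-2(\sqrt\eta-1)^2\Delta}&&\text{if $i,j$ are far.}
\end{align*}
Since $R=O(n\eps)$ and $\Delta\ge n^{1/4}$, all three are $o(\eps)$, and we discard them too.

\emph{Step 4: the remaining errors.} The close pairs and the state $x$ determine a non-random merge $g$. Let $y$ be the restriction of $x$ to its representatives. Suppose the rule errs. Some premiss is doubtful, so the links are exactly the close pairs, and the rule uses $g$. Distinct representatives are far, so exactly one of them, say $i$, is doubtful. The vector of majorities of the representatives is then $y$ or $y^i$, and only $i$ can object. The error thus requires that $i$ be pivotal for $g$ at $y$, and that the test of $\{y,y^i\}$ choose $y^i$. By a union bound over $i$, this has probability at most the load $\Lambda_{f(x)}$ of the spectral scheme of $g$.

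By (\ref{eq:loads}), the rule has $\FP\le\gamma\eps\lambda^*(f)c+o(\eps)$ and $\FN\le\gamma\eps\lambda^*(f)/c+o(\eps)$. We conclude with (\ref{eq:amgm}).
\end{proof}

\subsection{Arbitrary dependence between premisses}
We finally drop (H3) as well. Each column still satisfies the hypothesis of Condorcet's theorem, but nothing is known about how the columns fit together.

Take optimal weights in Definition \ref{def:constants}. Multiply them by $c$ on $f^{-1}(0)$ and by $1/c$ on $f^{-1}(1)$, and call the result $u$; condition (\ref{eq:adv}) still holds. Put $B=2\Adv(f)/\omega$, and let $\bar Z_i(x)$ be the point of $[1/B,B]$ nearest to $Z_i(x)$. The \emph{distance rule} finds a state $x$ that minimises
\[
d(x)=\sum_{i=1}^k u(x,i)\,\bar Z_i(x)\ ,
\]
and announces $f(x)$.

\begin{theorem}\label{thm:dep}
Assume only (H1) and (H2). For any doctrine, with $A=\Adv(f)$ and $\delta=\delta\big(A(N+1)/\omega\big)$,
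\[
1-2\delta\ \le\ \frac{\Ldep}{A\,\mu}\ \le\ 4\gamma\log\frac{2A}{\omega}\ ,
\]
and the distance rule meets the upper bound.
\end{theorem}

For fixed $f$, $\theta$ and $w$, we have $\delta=O(n^{-1}\log^2n)$.

\begin{proof}
\emph{Upper bound.} Relation (\ref{eq:recip}) also holds for $\bar Z$. If $f(x)\ne f(y)$, the Cauchy--Schwarz inequality and (\ref{eq:adv}) give
\[
d(x)\,d(y)\ge\Big(\sum_{i:\,x_i\ne y_i}\sqrt{u(x,i)\,u(y,i)}\Big)^2\ge1\ .
\]
If the rule errs at $x$, then $d(y)\le d(x)$ for some such $y$, and so $d(x)\ge1$. Let $u_x=\sum_iu(x,i)$. This is at most $cA$ if $f(x)=0$ and at most $A/c$ if $f(x)=1$; in both cases $u_x\le B/2$. An error therefore implies
\[
\sum_iu(x,i)\big(\bar Z_i(x)-1/B\big)\ge\tfrac12\ .
\]
The terms are non-negative, and by Proposition \ref{pr:strength}
\[
\EE\big[\bar Z_i(x)-1/B\big]=\int_{1/B}^B\PP\{Z_i(x)>\tau\}\,d\tau\le2\gamma\eps\log B\ .
\]
By Markov's inequality the error at $x$ has probability at most $4\gamma\eps\,u_x\log B$, whatever the joint law. Now use (\ref{eq:amgm}).

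\emph{Lower bound.} We shall build weights satisfying (\ref{eq:adv}) out of an arbitrary rule $r$. Let $a=\FP(r)$, $b=\FN(r)$ and $K=A(N+1)/\omega$. We may assume that $\delta<1$ and $L_w(r)\le A\mu$. Then $K\eps<1$ by Proposition \ref{pr:binom}\,d). Also $a+b\le A\eps/\omega$, so that
\begin{equation}\label{eq:ab}
\frac{a+b}{K\eps}\le\frac1{N+1}\le\delta\ .
\end{equation}

The largest probability of error at $x$ is the maximum of $\EE\,|r(V)-f(x)|$ over the laws with marginals $\QQ_{x_1},\dots,\QQ_{x_k}$. This is a finite linear programme. By duality, there are functions $\varphi_{x,i}$ on $\{0,1\}^n$ such that
\begin{equation}\label{eq:dual}
\sum_i\varphi_{x,i}(V_i)\ge|r(V)-f(x)|\qquad\text{for every profile }V\ ,
\end{equation}
and such that the numbers $q(x,i)=\QQ_{x_i}[\varphi_{x,i}]$ add up to that maximum. Thus $\sum_iq(x,i)$ is at most $a$ if $f(x)=0$, and at most $b$ if $f(x)=1$. By (\ref{eq:dual}), $\sum_i\min\varphi_{x,i}\ge0$. After adding constants with zero sum, we may therefore assume that every $\varphi_{x,i}$ is non-negative.

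Let $f(x)=0$ and $f(y)=1$, and put $h_i=\min(\varphi_{x,i}+\varphi_{y,i})$. Add the inequalities (\ref{eq:dual}) for $x$ and $y$, at a profile whose columns attain these minima. We obtain $\sum_ih_i\ge1$. Let
\[
I=\{i:\ q(x,i)+q(y,i)<K\eps\,h_i\}\ .
\]
By (\ref{eq:ab}), $\sum_{i\notin I}h_i\le\delta$, and hence $\sum_{i\in I}h_i\ge1-\delta$. If $x_i=y_i$, both expectations are taken under the same law, so $q(x,i)+q(y,i)\ge h_i$ and $i\notin I$.

For $i\in I$ we thus have $x_i\ne y_i$ and $h_i>0$. Consider the test of $P_i$ that answers $y_i$ with probability $\min\{1,\varphi_{x,i}/h_i\}$. It answers $x_i$ with probability at most $\varphi_{y,i}/h_i$. Its two errors are therefore at most $q(x,i)/h_i$ and $q(y,i)/h_i$, both below $K\eps$. Proposition \ref{pr:product} gives $\sqrt{q(x,i)\,q(y,i)}\ge(1-\delta)\,\eps\,h_i$. Summing over $I$,
\[
\sum_{i:\,x_i\ne y_i}\sqrt{q(x,i)\,q(y,i)}\ \ge\ (1-\delta)^2\eps=:\zeta\ .
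\]
In particular $a,b>0$. Multiply $q$ by $\sqrt{b/a}\,/\zeta$ on $f^{-1}(0)$ and by $\sqrt{a/b}\,/\zeta$ on $f^{-1}(1)$. The new weights satisfy (\ref{eq:adv}), and their total at each state is at most $\sqrt{ab}/\zeta$. Hence $\sqrt{ab}\ge\zeta A$, and (\ref{eq:amgm}) gives $L_w(r)\ge(1-\delta)^2A\mu$.
\end{proof}

Doctrines are usually given as \emph{formulae}, built with $\wedge$ and $\vee$ from the literals $P_i$ and $\neg P_i$. The \emph{length} of a formula is its number of occurrences of literals. It is \emph{read-once} if each premiss occurs exactly once. In that case the logarithm disappears, and the three models agree up to the factor $\gamma$.

\begin{theorem}\label{thm:formula}
Assume (H1) and (H2), and let $f$ be given by a formula of length $\ell$. Then $\Ldep\le\gamma\sqrt\ell\,\mu$. This is achieved by deciding each occurrence of a literal with its own randomised quota, and evaluating the formula. If the formula is read-once, then
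\[
\big(1-2\delta(k/\omega)\big)\sqrt k\,\mu\ \le\ \Lind\le\Lvot\le\Ldep\ \le\ \gamma\sqrt k\,\mu\ .
\]
\end{theorem}
\begin{proof}
We show by induction that, for every $t>0$, there are quotas with $\FP\le\gamma\eps t$ and $\FN\le\gamma\eps\ell/t$ in model \emph{dep}. Accept the literal $P_i$ when $S_i>1/t$, and the literal $\neg P_i$ when $1/S_i>1/t$. Proposition \ref{pr:strength} gives the case $\ell=1$.

In a conjunction of formulae of lengths $\ell_j$, use the parameter $t$ for each of them. A false positive requires a false positive on any one chosen false conjunct. A false negative requires a false negative on some conjunct, and $\sum_j\ell_j/t=\ell/t$. In a disjunction, use $t_j=t\ell_j/\ell$. The roles of the two errors are exchanged, and we have $\sum_jt_j=t$ and $\ell_j/t_j=\ell/t$. This completes the induction, and $t=c\sqrt\ell$ gives the upper bound.

A read-once formula is represented by a real multilinear polynomial of degree $k$, since degrees add under conjunction and disjunction on disjoint variables. Huang's theorem \cite{Huang}, in the form $\deg f\le\lambda(f)^2$ of \cite[Theorem 1]{ABKRT}, gives $\lambda(f)\ge\sqrt k$. As $s\le k$, the lower bound is either trivial or follows from Theorem \ref{thm:ind}.
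\end{proof}

\section{Computations and examples}\label{sec:Comp}
By the Neyman--Pearson lemma, each test of an optimal scheme can be taken to be a mixture of the $n+2$ quota tests. The programme for $\Lambda$ therefore needs at most $k2^{k-1}(n+2)+2$ variables. This is linear in $n$, whereas the number of anonymous voting tables grows like $n^{2^k-1}$. The spectral scheme only needs Perron vectors, which are computed once for all $n$ and $\theta$.

\begin{example}
Take the classical dilemma $f=P_1\wedge P_2$, with $w=\frac12$. The sensitivity graph has two edges, which meet at $(1,1)$, and $\lambda=\lambda^*=\sqrt2$. By averaging, both edges may use the same test. Theorem \ref{thm:local} and Proposition \ref{pr:binom}\,c) give
\[
\lim_{n\to\infty}\frac{\Lind}{\eps}=\lim_{n\to\infty}\ \min_{j\in\mathbb Z}\frac{\eps_j+2\eps_{-j}}{2\eps}=\min_{j\in\mathbb Z}\frac{\eta^{-j}+2\eta^{j}}{2}\ .
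\]
(Only bounded $j$ matter, by the monotonicity of $\eps_j$.) The limit is the same in the other two models, since applying the best quota to both premisses achieves it by a union bound. Simple majority, $j=0$, is a minimiser exactly when $\theta\ge\frac23$, which is the threshold found in \cite{AFM}. For $\theta=\frac23$ the limit is $\frac32=\gamma_\infty\lambda$, and for $\theta=2-\sqrt2$ it is $\sqrt2=\lambda$. Both ends of the interval $[1,\gamma_\infty]$ are thus attained.\qed
\end{example}

\begin{example}
In general, the quota on a premiss has to depend on the other findings. Let $w=\frac12$ and
\[
f=(P_1\wedge\dots\wedge P_k)\vee\big(P_0\wedge(P_1\vee\dots\vee P_k)\big)\ ,
\]
so that one ground suffices in the circumstance $P_0$, and all are needed otherwise. Theorem \ref{thm:formula} gives a loss of at most $\gamma\sqrt{2k+1}\,\eps$. Suppose instead that each premiss is settled by one test, with errors $\alpha_i,\beta_i\to0$, and that $f$ is then applied. In model \emph{ind}, the state where only $P_0$ is true gives $\FP\ge(1-o(1))\sum_{i\ge1}\alpha_i$. The state where only $P_0$ is false gives $\FN\ge(1-o(1))\sum_{i\ge1}\beta_i$. Since $\alpha_i+\beta_i\ge2\eps$, the loss is at least $(k-o(1))\eps$.\qed
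\end{example}

\begin{example}
Suppose the conclusion holds when at least $q$ of the $k$ premisses do. The edges join the states with $q-1$ true premisses, of degree $k-q+1$, to those with $q$, of degree $q$. Hence $\lambda=\sqrt{q(k-q+1)}$. At each positive state, give weight $\lambda/q$ to $q$ true premisses. At each negative state, give weight $\lambda/(k-q+1)$ to $k-q+1$ false ones. Any two such sets meet, so (\ref{eq:adv}) holds, and $\lambda=\lambda^*=\Adv$ by Proposition \ref{pr:chain}.\qed
\end{example}

\begin{example}
The independence of the voters can be worth an arbitrarily large factor. Let $f_1$ accept when the sequence $x_1,x_2,x_3,x_4$ is monotone, and let $f_d$ be its $d$-fold iterate, on $4^d$ premisses. This is Ambainis' function, for which $\deg f_d=2^d$ and $\Adv(f_d)\ge(5/2)^d$ (see \cite{Amb,LLS}). Merging does not raise the degree, and $\lambda\le\deg$ by \cite[Theorem 10]{ABKRT}. Hence $\lambda^*(f_d)\le2^d$, and Theorems \ref{thm:vot} and \ref{thm:dep} give
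$\liminf_n\Ldep/\Lvot\ge(5/4)^d/\gamma_\infty$.\qed
\end{example}

\section{Conclusions and discussion}\label{sec:Conc}
Under the criterion of \cite{AF,AFM}, and within the factors of Table \ref{tab:main}, the least loss of a large committee splits into two parts. One is Condorcet's error on a single question. The other depends only on the doctrine and on which independence assumptions are trusted. Known results on Boolean functions thereby become statements about juries. For instance, by Huang's theorem no rule can have a loss asymptotically below $\sqrt{\deg f}\,\mu$.

Several limitations and questions remain.
\begin{itemize}
\item \emph{The logarithm.} We do not know whether the factor $\log(2A/\omega)$ in Theorem \ref{thm:dep} can be replaced by a constant for all doctrines.

\item \emph{Small committees.} The bounds of Theorem \ref{thm:ind} are informative when $N$ is large compared with $\log^2(s/\omega)$, and those of Theorem \ref{thm:local} when $s^2\eps$ is small. They do not determine the optimum for a few members of modest competence.

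\item \emph{Lotteries.} With $\xi_i=0$, Proposition \ref{pr:binom}\,a) gives Proposition \ref{pr:strength} with $\sqrt\kappa$ in place of $\gamma$. The spectral, distance and formula rules then become deterministic, at that price.

\item \emph{Monotonicity.} The optimal rule of \cite{AFM} is automatically monotone in the votes. So is the rule of Theorem \ref{thm:formula} for formulae without negations. We do not know the cost of imposing monotonicity for a general monotone doctrine.

\item \emph{Competence.} We have assumed sincere voters with a common and known competence. Lemma \ref{lem:extract} uses only the independence of the columns, and may serve as a starting point for unequal competences or abstentions.
\end{itemize}

\section*{Appendix}
Write $q_a=\PP\{X=a\}$, with $q_a=0$ outside $0\le a\le n$. For $0\le a\le n$, the ratio
\begin{equation}\label{eq:ratio}
\frac{q_{a+1}}{q_a}=\frac{n-a}{(a+1)\,\eta}
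\end{equation}
decreases with $a$, and it equals $1/\eta$ at $a=m$.

\medskip
$\bullet$ \emph{Proof of Proposition \ref{pr:binom}:}

a) Summing $q_{a+1}\le q_a/\eta$ over $a\ge m$ gives $\kappa\ge\eta$. By (\ref{eq:ratio}), $\PP\{X\ge a\}/q_a$ decreases with $a$. Hence $\eps_{j+1}/\eps_j$ is non-increasing in $j$, as long as $\eps_j>0$. It equals $1/\kappa$ at $j=-1$, and the bound follows for both signs of $j$.

b) We have $\eps\le\EE\,\eta^{X-n/2}=\rho$, and $4\theta(1-\theta)=1-(2\theta-1)^2$. In the other direction, $\eps\ge q_{m+1}$ and $\binom n{m+1}\ge2^n/(n+1)$.

c) By (\ref{eq:ratio}), $q_{m+t}/q_m\to\eta^{-t}$ for each $t\in\mathbb Z$, and the ratio is at most $\eta^{-t}$ for $t\ge0$. Dominated convergence gives the first claim. If $n\to\infty$ and $\theta\to\frac12$, each of these ratios tends to $1$. Then $\eps/q_m\to\infty$ and $\kappa=1+q_m/\eps\to1$.

d) Put $t=3+\log K$, so that $N>t^2\ge9$. The function $Ne^{-N/4}$ decreases for $N\ge4$. By b),
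\[
K\sqrt\eps\le e^{t-3-N/4}\le\frac{t^2}{N}\,e^{t-3-t^2/4}\le e^{-2}\delta(K)\le\delta(K)/7\ .
\]

\medskip
$\bullet$ \emph{Proof of Proposition \ref{pr:product}:}

Simple majority is the maximum likelihood test, so it minimises $\alpha+\beta$. For the product we need two estimates. The first is
\begin{equation}\label{eq:geo}
\sqrt{\eps_j\,\eps_{-j}}\ge\eps\Big(1-\frac{4j^2}{n+1}\Big)\ ,\qquad j\ge0\ .
\end{equation}
Let $m<a\le n$, $b=n-a$, and $h(a)=\frac1{a+1}+\frac1{n-a+1}$. If $j\le b$, then
\[
\frac{q_{a+j}\,q_{a-j}}{q_a^2}=\prod_{l=1}^j\Big(1-\frac{2l-1}{a+l}\Big)\Big(1-\frac{2l-1}{b+l}\Big)\ge1-j^2h(a)\ .
\]
If $j>b$, the left side is $0$ and $1-j^2h(a)<0$. In both cases the left side lies in $[0,1]$, so its square root obeys the same lower bound. By the Cauchy--Schwarz inequality,
\[
\sqrt{\eps_j\,\eps_{-j}}\ge\sum_{a=m+1}^n\sqrt{q_{a+j}\,q_{a-j}}\ge\eps\big(1-j^2\,\EE[h(X)\mid X>m]\big)\ .
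\]
Let $Y$ be binomial with parameters $n$ and $\frac12$. The function $h$ increases on $a>m$, while $q_a/\PP\{Y=a\}$ decreases. Using also $h(a)=h(n-a)$,
\[
\EE[h(X)\mid X>m]\le\EE[h(Y)\mid Y>m]=\EE\,h(Y)=2\,\EE\frac1{Y+1}\le\frac4{n+1}\ ,
\]
which proves (\ref{eq:geo}).

For the second estimate, let $1\le J\le m+1$. By (\ref{eq:ratio}), $q_{a-J}/q_a$ increases with $a$ for $m<a\le n$. Therefore
\begin{equation}\label{eq:grow}
\frac{\eps_{-J}}{\eps}\ge\frac{q_{m+1-J}}{q_{m+1}}=\eta^J\prod_{l=1}^J\Big(1-\frac{2l-2}{m+l}\Big)\ge\eta^J\Big(1-\frac{2J^2}{n+1}\Big)\ .
\end{equation}

We may assume $\delta(K)<1$. Take $J=\lceil\log(2K)/\log\eta\rceil$. Since $\log\eta\ge2(2\theta-1)$, we have $J\le(3+\log K)/(2(2\theta-1))$, and so
\[
\frac{4J^2}{n+1}\le\delta(K)<1\ .
\]
In particular $J\le m+1$, and (\ref{eq:grow}) gives $\eps_{-J}>K\eps$.

By the Neyman--Pearson lemma, the given test is dominated by a mixture of two consecutive quotas. That is, for some $j\in\mathbb Z$ and $p\in[0,1]$,
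\[
\alpha\ge(1-p)\,\eps_j+p\,\eps_{j+1}\ ,\qquad\beta\ge(1-p)\,\eps_{-j}+p\,\eps_{-j-1}\ .
\]
Exchanging $\alpha$ and $\beta$ if necessary, we can take $j\ge0$. Then $\eps_{-j}\le\beta\le K\eps<\eps_{-J}$, so $j+1\le J$. Finally, the Cauchy--Schwarz inequality and (\ref{eq:geo}) give
\[
\sqrt{\alpha\beta}\ge(1-p)\sqrt{\eps_j\,\eps_{-j}}+p\sqrt{\eps_{j+1}\,\eps_{-j-1}}\ge\eps\Big(1-\frac{4J^2}{n+1}\Big)\ge\big(1-\delta(K)\big)\,\eps\ .
\]

\end{document}
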